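\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A complete classification of the stable positive equilibria\\ in the asymmetric duopoly model of Kopel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Kopel's duopoly model with arbitrary externality parameters $u,v>0$ and arbitrary adjustment coefficients $a,b\in(0,1]$. We give explicit necessary and sufficient conditions for the model to have two, one, or no locally asymptotically stable positive equilibria, with all non-hyperbolic cases included. This solves a problem left open by Li and Chen. Along the way, we show that for $(a,b)\neq(1,1)$ every Neimark--Sacker bifurcation of a positive equilibrium is supercritical. We also obtain two global results. If $uv<1/a+1/b-1$, then every trajectory that stays in the unit square converges to an equilibrium. This bound on $uv$ is sharp for $a=b=1$, and for no pair $(a,b)$ can it be raised by more than $2$. Finally, we determine all $(u,v)$ for which one positive equilibrium is stable and attracts every trajectory staying in the open unit square, whatever the values of $a$ and $b$.

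\vspace{10pt}
\noindent\emph{Keywords: duopoly; Kopel's model; heterogeneous expectations; local stability; Neimark--Sacker bifurcation; global convergence}
\end{abstract}

\section{Introduction}

When the reaction functions of a duopoly are not monotone, several Nash equilibria may coexist, and one wants to know which of them adaptive firms can reach. A standard setting for this question is the model of Kopel \cite{Kopel}, in which a cost externality makes both reaction functions logistic. The outputs $x(t)$ and $y(t)$ of the two firms evolve according to the map $\Phi$ given by
\begin{equation}\label{eq:map}
\left\{
\begin{aligned}
&x(t+1)=(1-a)x(t)+au\,y(t)(1-y(t)),\\
&y(t+1)=(1-b)y(t)+bv\,x(t)(1-x(t)).
\end{aligned}\right.
\end{equation}
Throughout the paper, the adjustment coefficients satisfy $0<a,b\le 1$ and the externality parameters satisfy $u,v>0$. The word \emph{stable} always means locally asymptotically stable.

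Most work on map \eqref{eq:map} assumes $u=v$, where the equilibria have simple closed forms. Agiza \cite{Agiza} determined their stability for $a=b$. Bischi and Kopel \cite{BK} studied equilibrium selection and basins, and they allowed $a\ne b$. Bischi et al.\ \cite{BMG} described the coexisting cycles that arise for $a=b=1$. Anderson et al.\ \cite{AMW} examined the basins in the presence of three nontrivial equilibria. Govaerts and Khoshsiar Ghaziani \cite{GK} computed bifurcations and normal form coefficients numerically, while Li, He and Chen \cite{LHC} derived conditions for Neimark--Sacker bifurcations and resonances with different adjustment speeds.

For $u\neq v$, local bifurcations were investigated by Li et al.\ \cite{LLSH}. The work closest to ours is that of Li and Chen \cite{LC}, who counted the positive equilibria by symbolic computation. For $a=b=1$, they gave sufficient conditions for one and for two stable positive equilibria. For $a=b$, they gave sufficient conditions for one, but described the region with two only geometrically. They left the case $a\neq b$ open, and so does the extended study by Li, Chen, Niu and Huang \cite{LCNH}.

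Our main result, Theorem \ref{thm:main}, gives the exact number of stable positive equilibria at every point of the four-dimensional parameter set. We attach to each equilibrium a number that does not depend on $a$ and $b$, and we show that these numbers are zeros of an explicit cubic. This settles the hyperbolic cases. For the remaining ones, the main step is a closed formula for the first Lyapunov coefficient, which turns out to be negative on the whole Neimark--Sacker locus with $(a,b)\ne(1,1)$. We then turn to global behavior. Theorem \ref{thm:conv} shows that all trajectories staying in $[0,1]^2$ converge if $uv<1/a+1/b-1$, regardless of the number of equilibria. Theorem \ref{thm:all} characterizes the pairs $(u,v)$ for which, for all $a$ and $b$, one positive equilibrium is stable and attracts all trajectories staying in $(0,1)^2$. None of the proofs needs a computer.

Section 2 derives the cubic, and Section 3 contains the classification. The global results are proved in Section 4. Section 5 summarizes the findings and states what remains open.

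\section{Equilibrium Analysis}

Put
$$f(y)=uy(1-y),\qquad g(x)=vx(1-x),\qquad h=f\circ g.$$
A point $E=(x^*,y^*)$ is an equilibrium of map \eqref{eq:map} if and only if $x^*=f(y^*)$ and $y^*=g(x^*)$. It is called \emph{positive} if $x^*,y^*>0$. The equilibria thus correspond to the real zeros of $x-h(x)=xT_1(x)$, where
$$T_1(x)=1-uv(1-x)(1-g(x))=uv^2x^3-2uv^2x^2+(uv^2+uv)x-uv+1.$$
The discriminant of $T_1$ is $u^2v^4R_1$, where, in the notation of \cite{LC},
$$R_1=u^2v^2-4u^2v-4uv^2+18uv-27.$$
The next lemma, and the numbers of equilibria in Proposition \ref{prop:cubic}, are essentially contained in \cite[Section 2]{LC}. We include short proofs.

\begin{lemma}\label{lem:eq}
Positive equilibria exist if and only if $uv>1$. In that case they lie in $(0,1)^2$, and every real zero of $T_1$ gives one. Moreover, $R_1\ge0$ implies that $uv>9$ or $(u,v)=(3,3)$.
\end{lemma}

\begin{proof}
At a positive equilibrium we have $f(y^*)>0$ and $g(x^*)>0$, so $x^*,y^*\in(0,1)$. Multiplying the two equilibrium equations gives
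\begin{equation}\label{eq:prod}
uv(1-x^*)(1-y^*)=1,
\end{equation}
whence $uv>1$. Conversely, let $uv>1$. Then $T_1(x)\le 1-uv<0$ for $x\le0$ and $T_1(x)\ge1$ for $x\ge1$. Hence all real zeros of the cubic $T_1$ lie in $(0,1)$, where $g>0$. Finally, $u+v\ge2\sqrt{uv}$ gives $R_1\le(\sqrt{uv}-3)^3(\sqrt{uv}+1)$, with equality only for $u=v$.
\end{proof}

To an equilibrium we attach the number
$$s=1-f'(y^*)g'(x^*)=1-h'(x^*).$$
At the origin, $s=1-uv$. At a positive equilibrium, Eq.\ \eqref{eq:prod} yields
\begin{equation}\label{eq:s}
s=uv-1-2uv\,x^*y^*<uv-1.
\end{equation}
Although the equilibria have no convenient closed form, their values of $s$ are governed by the simple polynomial
\begin{equation}\label{eq:P}
P(z)=z^3+(9-uv)z^2-R_1z+(uv-1)R_1.
\end{equation}

\begin{proposition}\label{prop:cubic}
Let $uv>1$. Let $x_1,x_2,x_3$ be the complex zeros of $T_1$, and put $s_i=1-h'(x_i)$. Then $P(z)=(z-s_1)(z-s_2)(z-s_3)$. Furthermore, the following statements hold.
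\begin{enumerate}
\item If $R_1>0$, there are three positive equilibria. Two of them have $s>0$ and one has $s<0$.
\item If $R_1<0$, there is one positive equilibrium, and it has $s>0$. The other two zeros of $P$ are conjugate (possibly real and equal) and have negative real part.
\item If $R_1=0$ and $(u,v)\neq(3,3)$, there are two positive equilibria. One comes from a double zero of $T_1$ and has $s=0$. The other has $s=uv-9>0$.
\item If $(u,v)=(3,3)$, then $T_1=(3x-2)^3$, and the only positive equilibrium has $s=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $s_i=x_iT_1'(x_i)$. Write $T_1=uv^2(x^3-2x^2+\kappa x-\delta)$, where $\kappa=1+1/v$ and $\delta=(uv-1)/(uv^2)$. Since $T_1(x_i)=0$, we get $s_i=uv^2(2x_i^2-2\kappa x_i+3\delta)$. From $\sum x_i=2$ and $\sum x_i^2=4-2\kappa$, it follows that
$$s_1+s_2+s_3=uv^2(8-8\kappa+9\delta)=uv-9.$$
The product $\prod T_1'(x_i)$ is minus the discriminant divided by the leading coefficient, that is, $-uv^2R_1$. As $x_1x_2x_3=\delta$, we obtain $s_1s_2s_3=-(uv-1)R_1$.

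If $R_1\ne0$, the quartic $x-h(x)$ has four simple zeros, and the residues of its reciprocal sum to zero. This is the classical fixed point formula for multipliers (see \cite[Section 12]{Milnor}). Here it reads
\begin{equation}\label{eq:index}
\frac1{s_1}+\frac1{s_2}+\frac1{s_3}=\frac1{uv-1}.
\end{equation}
Hence $s_1s_2+s_1s_3+s_2s_3=-R_1$, and by continuity this also holds when $R_1=0$. The factorization of $P$ follows.

If $R_1>0$, then $T_1$ has three simple real zeros, at which $T_1'$ has the signs $+,-,+$. If $R_1<0$, then $T_1$ has one real zero $x_1$, with $T_1'(x_1)>0$, and $s_3=\bar s_2$. Since $0<s_1<uv-1$ by \eqref{eq:s}, Eq.\ \eqref{eq:index} gives $\re(1/s_2)<0$. If $R_1=0$, then $T_1$ has a multiple zero, all its zeros are real, and $P(z)=z^2(z-uv+9)$. For $(u,v)\ne(3,3)$ we have $uv>9$ by Lemma \ref{lem:eq}, so exactly one zero of $T_1$ is simple. The last statement is a direct calculation.
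\end{proof}

\section{Local Stability}

From now on we write
$$\alpha=1-a,\qquad \beta=1-b,\qquad k=\frac1a+\frac1b\ge2,$$
so that $1-\alpha\beta=ab(k-1)$. Linearizing map \eqref{eq:map} at an equilibrium gives
$$J=\begin{bmatrix}\alpha& af'(y^*)\\ bg'(x^*)&\beta\end{bmatrix},$$
with characteristic polynomial $CP(\mu)=(\mu-\alpha)(\mu-\beta)+ab(s-1)$. By the Jury criterion, both eigenvalues lie in the open unit disk if and only if the three numbers
\begin{equation}\label{eq:jury}
CP(1)=ab\,s,\qquad CP(-1)=ab\,s+2(\alpha+\beta),\qquad 1-\Det(J)=ab(k-s)
\end{equation}
are positive, that is, if and only if $0<s<k$. The linearization does not decide the cases $s=0$ and $s=k$. For the latter we use the following standard result, for which we refer to \cite[Section 4.7]{Kuz}.

\begin{lemma}\label{lem:NS}
Let a smooth planar map have a fixed point with eigenvalues $\lambda,\bar\lambda$, where $|\lambda|=1$ and $\lambda^j\neq1$ for $j=1,2,3,4$. After a smooth change of the complex eigencoordinate that is tangent to the identity, the map becomes
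\begin{equation}\label{eq:nf}
z\mapsto\lambda z+\gamma z^2\bar z+O(|z|^4).
\end{equation}
Suppose that the first Lyapunov coefficient $\ell=\re(\bar\lambda\gamma)$ is negative. Then the fixed point is stable. Moreover, in any smooth one-parameter family in which $|\lambda|$ crosses $1$ with nonzero speed, the Neimark--Sacker bifurcation is supercritical: a small attracting closed invariant curve surrounds the fixed point for nearby parameters with $|\lambda|>1$.
\end{lemma}

If $b=1$, map \eqref{eq:map} reduces to Clark's equation $x(t+1)=\alpha x(t)+ah(x(t-1))$. For that equation, Jim\'enez L\'opez and Parre\~no \cite{JP} showed that a negative Schwarzian derivative forces supercriticality. The following proposition also covers $a,b<1$, where this reduction is not available.

\begin{proposition}\label{prop:NS}
Let $(a,b)\ne(1,1)$. At every positive equilibrium with $s=k$, the eigenvalues satisfy the assumptions of Lemma \ref{lem:NS}, and $\ell<0$.
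\end{proposition}

\begin{proof}
Let $F=f'(y^*)$ and $G=g'(x^*)$, so that $FG=1-k\ne0$. The substitution $x=x^*-G\xi/v$, $y=y^*-F\eta/u$ turns map \eqref{eq:map} into
\begin{equation}\label{eq:scaled}
(\xi,\eta)\mapsto\bigl(\alpha\xi+p(\eta+\eta^2),\ \beta\eta-q(\xi+\xi^2)\bigr),\qquad
p=\frac{avF^2}{uG},\quad q=-\frac{buG^2}{vF}.
\end{equation}
Put $C=pq=1-\alpha\beta=a+b-ab$ and $\tau=\alpha+\beta\in(0,2)$. Then $CP(\mu)=\mu^2-\tau\mu+1$. Its zeros are $\lambda=e^{i\theta}$ and $\bar\lambda$, where $2\cos\theta=\tau$ and $0<\theta<\pi/2$. In particular, $\lambda^j\ne1$ for $j=1,2,3,4$.

An eigenvector for $\lambda$ is $(1,w)$ with $w=(\lambda-\alpha)/p$. The relations $(\lambda-\alpha)(\lambda-\beta)=-C$ and $\bar\lambda-\alpha=\beta-\lambda$ give
\begin{equation}\label{eq:w}
(\lambda-\beta)w=-q,\qquad |w|^2=\frac qp,\qquad \frac{\bar w}{w}=\frac{(\lambda-\beta)^2}{C}.
\end{equation}
In terms of the coordinate $z$ of \eqref{eq:nf}, write
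\begin{align*}
\xi&=z+\bar z+\xi_2z^2+\xi_0z\bar z+\bar\xi_2\bar z^2+\xi_3z^2\bar z+\cdots,\\
\eta&=wz+\bar w\bar z+\eta_2z^2+\eta_0z\bar z+\bar\eta_2\bar z^2+\eta_3z^2\bar z+\cdots,
\end{align*}
and compare coefficients in the conjugacy between \eqref{eq:nf} and \eqref{eq:scaled}. The terms $z^2\bar z$ give
\begin{align*}
\gamma+(\lambda-\alpha)\xi_3&=p(\eta_3+2w\eta_0+2\bar w\eta_2),\\
w\gamma+(\lambda-\beta)\eta_3&=-q(\xi_3+2\xi_0+2\xi_2).
\end{align*}
Multiply the first equation by $\lambda-\beta$ and the second by $p$, and add. The unknowns $\xi_3,\eta_3$ cancel, and the coefficient of $\gamma$ is $2\lambda-\tau=2i\sin\theta$. Therefore
\begin{equation}\label{eq:gamma}
\gamma=\frac{iCW}{\sin\theta},\qquad \ell=-\frac{C\im(\bar\lambda W)}{\sin\theta},\qquad\text{where } W=\xi_0+\eta_0+\xi_2+\frac{\bar w}{w}\eta_2.
\end{equation}

The terms $z\bar z$ and $z^2$ give the linear systems
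$$(\mu-\alpha)\xi_j-p\eta_j=pN,\qquad q\xi_j+(\mu-\beta)\eta_j=-qM,$$
where $(\mu,M,N)=(1,2,2|w|^2)$ for $j=0$ and $(\mu,M,N)=(\lambda^2,1,w^2)$ for $j=2$. Their determinants are $CP(1)=a+b$ and $CP(\lambda^2)=-\lambda^2(a+b)(1+\tau)$, and their solutions are
$$\xi_j=\frac{p(\mu-\beta)N-CM}{CP(\mu)},\qquad \eta_j=-\frac{CN+q(\mu-\alpha)M}{CP(\mu)}.$$
Using \eqref{eq:w}, we find
$$\xi_0+\eta_0=-\frac{2q(p+q+a-b)}{a+b},\qquad
\xi_2+\frac{\bar w}{w}\eta_2=\frac{q\bar\lambda^2\,(p+q+D/C)}{(a+b)(1+\tau)},$$
where
$$D=(\lambda^2-\alpha)(\lambda-\beta)^2-(\lambda^2-\beta)(\lambda-\alpha)^2=(b-a)\bigl(2\lambda^3-(1+\tau)\lambda^2+\alpha\beta\bigr).$$
Since $\im\bar\lambda=-\sin\theta$ and $\im\bar\lambda^3=(1-\tau^2)\sin\theta$, it follows that
$$\frac{\im(\bar\lambda W)}{\sin\theta}=\frac q{a+b}\left[2(p+q+a-b)+(1-\tau)(p+q)+(b-a)\frac{1+\alpha\beta(1-\tau)}{C}\right].$$
Substituting $\tau=2-a-b$ and $\alpha\beta=1-C$, and using $a+b=C+ab$, we arrive at
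\begin{equation}\label{eq:ell}
\ell=-\frac{Cq}{a+b}\left[(1+a+b)(p+q)+(a-b)\Bigl(a+b-\frac{ab}{C}\Bigr)\right].
\end{equation}

As $pq=C>0$, the sum $p+q$ has the sign of $q$, and $|p+q|\ge2\sqrt C$. On the other hand, $\max(a,b)\le C\le1$ implies $|a-b|<\sqrt C$ and $|a+b-ab/C|<1+a+b$. Thus the first term in the bracket of \eqref{eq:ell} is larger in absolute value than the second. The bracket therefore has the sign of $q$, and $\ell<0$.
\end{proof}

We also need the Schwarzian derivative $S\varphi=\varphi'''/\varphi'-\frac32(\varphi''/\varphi')^2$. It is negative for quadratic polynomials away from the critical point, and it satisfies $S(\varphi\circ\psi)=(S\varphi\circ\psi)\,\psi'^2+S\psi$. Consequently, $H=h\circ h$ satisfies $SH<0$ wherever $H'\ne0$.

\begin{proposition}\label{prop:crit}
A positive equilibrium $E$ of map \eqref{eq:map} is stable if and only if $0<s\le k$ or $(u,v)=(3,3)$.
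\end{proposition}

\begin{proof}
By \eqref{eq:jury}, $E$ is stable if $0<s<k$. If $s<0$ or $s>k$, then $CP(1)<0$ or $\Det(J)>1$, respectively. An eigenvalue then lies outside the closed unit disk, and $E$ is unstable.

Let $s=k$. If $(a,b)\ne(1,1)$, then $E$ is stable by Proposition \ref{prop:NS}. If $a=b=1$, then $h'(x^*)=-1$, and the second iterate decouples, as in \cite{BMG}:
\begin{equation}\label{eq:square}
\Phi^2(x,y)=\bigl(h(x),\,g(f(y))\bigr).
\end{equation}
We have $H'(x^*)=1$, $H''(x^*)=0$, and hence $H'''(x^*)=SH(x^*)<0$. So $x^*$ is stable for $H$, and therefore for $h$. In the same way, $y^*$ is stable for $g\circ f$. Thus $E$ is stable for $\Phi^2$ and for $\Phi$.

Let $s=0$, so that $f'(y^*)g'(x^*)=1$. After replacing the coordinate $y$ by $-y$ if necessary, we may assume that both reaction functions are strictly increasing near $E$. Then $\Phi$ preserves the componentwise order on a closed rectangular neighborhood $Q$ of $E$ that contains no other equilibrium. For points of the form $Z=(x,g(x))$, we have
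$$\Phi(Z)-Z=\bigl(a(h(x)-x),\,0\bigr).$$
If $(u,v)=(3,3)$, then $h(x)-x=-x(3x-2)^3$. For small $\varepsilon>0$, the points $Z_\pm=(x^*\pm\varepsilon,g(x^*\pm\varepsilon))$ therefore satisfy $Z_-\le\Phi(Z_-)\le E\le\Phi(Z_+)\le Z_+$. The rectangle with corners $Z_\pm$ is an arbitrarily small invariant neighborhood of $E$. The trajectories of $Z_\pm$ are monotone, so they converge to $E$, and they enclose all other trajectories in the rectangle. Hence $E$ is stable.

If $(u,v)\neq(3,3)$, then $x^*$ is a double zero of $h(x)-x$, so this function has one sign in a punctured neighborhood of $x^*$. If the sign is positive, take $Z=(x,g(x))$ with $x>x^*$ arbitrarily close to $x^*$. The trajectory of $Z$ is nondecreasing as long as it stays in $Q$. It must leave $Q$, since otherwise it would converge to an equilibrium in $Q$ other than $E$. If the sign is negative, the same argument applies with $x<x^*$ and the order reversed. Hence $E$ is unstable.
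\end{proof}

We can now eliminate the equilibria and state the classification in terms of the parameters alone. Apart from $uv-1$ and $R_1$, it involves only
$$P(k)=k^3+(9-uv)k^2+(uv-1-k)R_1,\qquad P'(k)=3k^2+2(9-uv)k-R_1.$$

\begin{theorem}\label{thm:main}
Let $u,v>0$, $0<a,b\le1$, and $k=1/a+1/b$. Map \eqref{eq:map} has exactly two stable positive equilibria if and only if
$$R_1>0,\qquad P(k)\ge0,\qquad P'(k)\ge0.$$
It has exactly one if and only if one of the following conditions holds:
\begin{enumerate}
\item $uv>1$, $R_1\le0$, and $P(k)\ge0$;
\item $R_1>0$ and $P(k)<0$;
\item $R_1>0$, $P(k)=0$, and $P'(k)<0$.
\end{enumerate}
In all other cases it has none.
\end{theorem}

\begin{proof}
If $uv\le1$, then $R_1<0$ and there is no positive equilibrium, by Lemma \ref{lem:eq}. Let $uv>1$. We combine Propositions \ref{prop:cubic} and \ref{prop:crit}.

Suppose that $R_1<0$. Then $P(k)=(k-s_1)|k-s_2|^2$, where $s_1>0$ belongs to the only positive equilibrium and $\re s_2<0$. Hence this equilibrium is stable if and only if $P(k)\ge0$.

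Suppose that $R_1=0$, so that $P(k)=k^2(k-uv+9)$. At $(u,v)=(3,3)$, the only positive equilibrium is stable and $P(k)>0$. Elsewhere, the equilibrium with $s=0$ is unstable, and the one with $s=uv-9$ is stable if and only if $P(k)\ge0$.

Suppose that $R_1>0$. Then $P$ has one negative zero and two positive zeros $s_-\le s_+$. The number of stable positive equilibria is the number of positive zeros that do not exceed $k$, counted with multiplicity. Since $P'$ is convex, $P'(0)=-R_1<0$, and $P'(s_-)\le0$, we have $P'<0$ on $[0,s_-)$. This gives the following table.
\begin{center}
\begin{tabular}{ccc}
\hline
position of $k$ & signs & stable positive equilibria\\
\hline
$k<s_-$ & $P(k)>0$, $P'(k)<0$ & $0$\\
$k=s_-<s_+$ & $P(k)=0$, $P'(k)<0$ & $1$\\
$s_-<k<s_+$ & $P(k)<0$ & $1$\\
$k\ge s_+$ & $P(k)\ge0$, $P'(k)\ge0$ & $2$\\
\hline
\end{tabular}
\end{center}
The positions are exhaustive and the sign conditions are mutually exclusive, which proves the theorem.
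\end{proof}

\begin{remark}
The polynomial $R_3$ of \cite{LC} equals $a^3b^3P(k)$, and the polynomials $S_3$ and $H_3$ displayed there equal $P(2)$ and $a^3P(2/a)$. Thus the conditions for one stable equilibrium in \cite[Theorems 2 and 3]{LC} are the cases of Theorem \ref{thm:main} with $a=b$ and strict inequalities. For two stable equilibria with $a=b=1$, two further polynomials were used in \cite{LC}. The single polynomial $P'(k)$ does this job for all $a$ and $b$.
\end{remark}

As an illustration, take $(u,v)=(5,4)$ and $b=1$. Then $R_1=13$ and $P(z)=z^3-11z^2-13z+247$. For $a=\frac12$, we have $P(3)=136$ and $P'(3)=-52$, so no positive equilibrium is stable. For $a=\frac15$, we have $P(6)=-11$, so one is stable. For $a=\frac19$, we have $P(10)=17$ and $P'(10)=67$, so two are stable.

\section{Global Stability}

We call a trajectory \emph{feasible} if it stays in $[0,1]^2$, where both outputs and both best responses are nonnegative. We call it \emph{interior} if it stays in $(0,1)^2$. If $u,v\le4$, every trajectory that starts in $[0,1]^2$ is feasible. If $u,v<4$, every trajectory that starts in $(0,1)^2$ is interior. In this section we write $x_t,y_t$ for $x(t),y(t)$.

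The continuous-time version of the model has negative divergence, so Bendixson's criterion excludes cycles. Our first result adapts the area argument behind that criterion to discrete time. We bound the area enclosed by a trajectory from above and from below in terms of its squared steps.

\begin{theorem}\label{thm:conv}
If $uv<\frac1a+\frac1b-1$, then every feasible trajectory of map \eqref{eq:map} converges to an equilibrium. If in addition $uv>1$ and $R_1\neq0$, then the limit is a stable positive equilibrium, except for a set of initial points of Lebesgue measure zero.
\end{theorem}

\begin{proof}
For real $r,r'$, let $\chi_r^{r'}$ be the indicator function of $[r,r')$ if $r\le r'$, and minus that of $[r',r)$ otherwise. Then $\chi_r^{r'}+\chi_{r'}^{r''}=\chi_r^{r''}$, and $\int\chi_r^{r'}\varphi'=\varphi(r')-\varphi(r)$ for smooth $\varphi$.

Fix a feasible trajectory and $n\ge1$. Sums over $t$ run from $0$ to $n-1$, and $O(1)$ denotes a quantity bounded independently of $n$. Put
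$$X=\frac12\sum_t(x_{t+1}-x_t)^2,\qquad Y=\frac12\sum_t(y_{t+1}-y_t)^2.$$
Let $U(x,y)$ be the sum of $\chi_{x_i}^{x_{i+1}}(x)\,\chi_{y_j}^{y_{j+1}}(y)$ over $0\le j<i<n$, and let $V(x,y)$ be the same sum over $0\le j\le i<n$. Up to sign, these are the winding numbers of two closed staircase paths through the points of the trajectory. Summing first over one index or the other, we get
\begin{align}
U&=\sum_t\chi_{x_t}^{x_{t+1}}(x)\,\chi_{y_0}^{y_t}(y)=\sum_t\chi_{x_{t+1}}^{x_n}(x)\,\chi_{y_t}^{y_{t+1}}(y),\label{eq:U}\\
V&=\sum_t\chi_{x_t}^{x_{t+1}}(x)\,\chi_{y_0}^{y_{t+1}}(y)=\sum_t\chi_{x_t}^{x_n}(x)\,\chi_{y_t}^{y_{t+1}}(y).\label{eq:V}
\end{align}
Both functions vanish outside $[0,1]^2$. We write $\|\cdot\|$ for the norm of $L^1(\mathbb R^2)$, and we note that $|f'|\le u$ and $|g'|\le v$ on $[0,1]$.

\emph{Upper bound.} Fix $y\in[0,1]$ and let $A(r)=\alpha r+af(y)$. By the second form of $U$ in \eqref{eq:U} and additivity,
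$$U=\sum_t\chi_{x_{t+1}}^{A(x_t)}(x)\,\chi_{y_t}^{y_{t+1}}(y)+\sum_t\chi_{A(x_t)}^{A(x_n)}(x)\,\chi_{y_t}^{y_{t+1}}(y)+\chi_{A(x_n)}^{x_n}(x)\,\chi_{y_0}^{y_n}(y).$$
We integrate the absolute value of each of the three parts over $x\in\mathbb R$ and then over $y\in[0,1]$. Since $|A(x_t)-x_{t+1}|=a|f(y)-f(y_t)|\le au|y-y_t|$, the first part contributes at most
$$au\sum_t\int\bigl|\chi_{y_t}^{y_{t+1}}(y)\bigr|\,|y-y_t|\,dy=auY.$$
The second part equals $V(A^{-1}(x),y)$ if $\alpha>0$ and vanishes if $\alpha=0$, so it contributes $\alpha\|V\|$. The third part contributes $O(1)$. Hence
\begin{equation}\label{eq:up1}
\|U\|\le\alpha\|V\|+auY+O(1).
\end{equation}
Next fix $x\in[0,1]$, let $B(r)=\beta r+bg(x)$, and insert
$$\chi_{y_0}^{y_{t+1}}=\chi_{y_0}^{B(y_0)}+\chi_{B(y_0)}^{B(y_t)}+\chi_{B(y_t)}^{y_{t+1}}$$
into the first form of $V$ in \eqref{eq:V}. Since $|y_{t+1}-B(y_t)|\le bv|x-x_t|$, the same reasoning gives
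\begin{equation}\label{eq:up2}
\|V\|\le\beta\|U\|+bvX+O(1).
\end{equation}
Multiply \eqref{eq:up1} by $1+\beta$ and \eqref{eq:up2} by $1+\alpha$, add, and divide by $ab$. As $1-\alpha\beta=ab(k-1)$, the result is
\begin{equation}\label{eq:up}
(k-1)(\|U\|+\|V\|)\le \Lambda+O(1),\qquad\text{where }\Lambda=\frac{1+\alpha}{a}\,vX+\frac{1+\beta}{b}\,uY.
\end{equation}

\emph{Lower bound.} We have $f(y_t)=x_t+(x_{t+1}-x_t)/a$ and $\sum_tx_t(x_{t+1}-x_t)=\frac12(x_n^2-x_0^2)-X$. The first form of $U$ therefore gives
$$\iint U f'(y)\,dx\,dy=\sum_t(x_{t+1}-x_t)\bigl(f(y_t)-f(y_0)\bigr)=\frac{1+\alpha}{a}X+O(1).$$
Similarly, the second form of $V$ gives
$$\iint V g'(x)\,dx\,dy=\sum_t(y_{t+1}-y_t)\bigl(g(x_n)-g(x_t)\bigr)=-\frac{1+\beta}{b}Y+O(1).$$
These integrals are at most $u\|U\|$ and $v\|V\|$ in absolute value, respectively. Hence
\begin{equation}\label{eq:low}
\Lambda\le uv(\|U\|+\|V\|)+O(1).
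\end{equation}

\emph{Convergence.} By \eqref{eq:up} and \eqref{eq:low}, $(k-1-uv)\Lambda\le O(1)$. Since $uv<k-1$, the sums $X$ and $Y$ stay bounded as $n\to\infty$. Thus the steps of the trajectory tend to zero. Its limit set is then connected and consists of equilibria. There are finitely many equilibria, so the trajectory converges.

Now let $uv>1$ and $R_1\ne0$. No equilibrium has $s=0$. Those with $s>0$ are positive, and they are stable because $s<uv-1<k$. The others satisfy $2-k<1-uv\le s<0$. By \eqref{eq:jury}, they have $CP(1)<0$ and
$$CP(-1)>ab(2-k)+2(\alpha+\beta)=2\alpha\beta+\alpha+\beta\ge0,$$
so they are hyperbolic saddles. A trajectory that converges to a saddle eventually lies on its local stable manifold, which is a smooth curve. The Jacobian determinant of $\Phi$ is a nonzero polynomial, so preimages of null sets under $\Phi$ are null sets. The initial points of such trajectories therefore lie in a countable union of null sets.
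\end{proof}

For example, if $u,v\le4$ and one firm has an adjustment coefficient below $\frac1{16}$, then every trajectory starting in $[0,1]^2$ converges, whatever the coefficient of its rival. The next proposition shows how little room there is for a better bound on $uv$.

\begin{proposition}\label{prop:sharp}
If $a=b=1$, then map \eqref{eq:map} has a non-convergent feasible trajectory whenever $uv>k-1$. For arbitrary $a,b\in(0,1]$ and every $r>k+1$, there are $u,v>0$ with $uv=r$ for which it has a non-convergent feasible trajectory.
\end{proposition}

\begin{proof}
If $a=b=1$ and $uv>k-1=1$, take a positive equilibrium $(x^*,y^*)$. Then $\Phi$ exchanges the points $(x^*,0)$ and $(0,y^*)$. This proves both claims for $a=b=1$.

Let $(a,b)\ne(1,1)$ and $r>k+1$. For $1/r<\sigma<1/\sqrt r$, put
$$x^*=1-\sigma,\qquad y^*=1-\frac1{r\sigma},\qquad u=\frac{x^*}{y^*(1-y^*)},\qquad v=\frac{y^*}{x^*(1-x^*)}.$$
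Then $(x^*,y^*)\in(0,1)^2$ is an equilibrium and $uv=r$. By \eqref{eq:s}, $s=2(r\sigma+1/\sigma)-r-3$. On the given interval this function has a negative derivative, and it decreases from $r-1>k$ to $1-(\sqrt r-2)^2<k$. Hence $\Det(J)=1+ab(s-k)$ crosses $1$ with nonzero speed. By Proposition \ref{prop:NS} and Lemma \ref{lem:NS}, for suitable $\sigma$ near the crossing a small closed invariant curve surrounds $(x^*,y^*)$. It lies in $(0,1)^2$. It contains no equilibrium, because $x^*$ is a simple zero of $x-h(x)$ at the crossing. So no trajectory on it converges.
\end{proof}

We finally ask when the firms reach one and the same positive equilibrium whatever their adjustment coefficients. The proof combines two known ideas. One is to dominate the system by an interval map (see, e.g., \cite{EJ}). The other is the use of the Schwarzian derivative due to Allwright \cite{All} and Singer \cite{Singer}. Since $h$ need not be unimodal, we give the argument in full.

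\begin{theorem}\label{thm:all}
For $u,v>0$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] There is a positive equilibrium that, for all $a,b\in(0,1]$, is stable and attracts every interior trajectory of map \eqref{eq:map}.
\item[(ii)] Either $uv>1$, $R_1<0$, and $P(2)\ge0$, or $(u,v)=(3,3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Every positive equilibrium is an interior trajectory, so there is only one. By Proposition \ref{prop:cubic}, $R_1<0$ or $(u,v)=(3,3)$. Theorem \ref{thm:main} with $a=b=1$ then gives (ii).

Assume (ii). There is a unique positive equilibrium $E=(x^*,y^*)$. It is stable for $a=b=1$ by Theorem \ref{thm:main}. By Proposition \ref{prop:crit}, it satisfies $0\le s\le2$ and is stable for all $a,b$. By \eqref{eq:square}, $x^*$ is stable for $h$. Moreover, $h(x)>x$ on $(0,x^*)$ and $h(x)<x$ for $x>x^*$.

After exchanging the firms if necessary, we may assume that $x^*\ge y^*$. If $x^*\le\frac12$, then $v=y^*/(x^*(1-x^*))\le2$. If $x^*>\frac12$, then $f(v/4)=h(\frac12)>0$. In both cases $v<4$, so $h>0$ on $(0,1)$. Let $c=\frac12$ if $v\le2$, and let $c$ be the larger solution of $g(c)=\frac12$ if $v>2$. Then $c<1$, $h$ attains its maximum at $c$, and $h'<0$ on $(c,\infty)$.

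\emph{Step 1: there is a compact interval $K\subset(0,1)$, with $x^*\in K$ and $h(c)\le\max K$, all of whose points are attracted to $x^*$ under $h$.}

Suppose that $x^*\le c$, and take $K=[x^*,c]$. Then $h$ is nondecreasing on $K$. This is clear if $v\le2$. If $v>2$, then $x^*>\frac12$, so $g'<0$ and $g\ge\frac12$ on $K$. Hence $x^*\le h(x)\le x$ on $K$, and the claim follows.

Suppose that $x^*>c$, and take $K=[c,h(c)]$. We first show that $H=h\circ h$ has no fixed point $z\in[c,x^*)$. Otherwise $h$ maps $[z,h(z)]$ decreasingly onto itself, so $H'>0$ in the interior of this interval. Since $H$ fixes $z$, $x^*$, and $h(z)$, the mean value theorem gives a point with $H'=1$ on each side of $x^*$. But $H'(x^*)=(1-s)^2\le1$, so $H'$ has a positive local minimum between these points. At this minimum $H''=0$ and $H'''\ge0$, which contradicts $SH<0$.

Thus $H(x)-x$ has one sign on $[c,x^*)$, and the sign is positive because $x^*$ is stable. As $H$ is increasing on $[c,x^*]$, this interval is attracted to $x^*$. So is its image $[x^*,h(c)]$ under $h$. Finally, $h(h(c))>c>0=h(1)$ implies $h(c)<1$.

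\emph{Step 2: the iterates $h^n$ converge to $x^*$ uniformly on compact subsets of $(0,1)$.}

The function $h$ maps $(0,1)$ into $(0,\max K]$. An orbit increases as long as it lies in $(0,\min K)$. Hence it either enters $K$ or converges to a positive fixed point, and in both cases it tends to $x^*$. The convergence is uniform on compact sets because $x^*$ is stable.

\emph{Step 3: every interior trajectory converges to $E$.}

Let $I_x=[\liminf x_t,\limsup x_t]$ and $I_y=[\liminf y_t,\limsup y_t]$. Taking upper limits in $x_{t+1}=\alpha x_t+af(y_t)$ gives $\max I_x\le\max f(I_y)$, and taking lower limits gives $\min I_x\ge\min f(I_y)$. Thus $I_x\subset f(I_y)$. Likewise $I_y\subset g(I_x)$, and so $I_x\subset h(I_x)$.

In particular, $\max I_x\le h(c)<1$ and $\max I_y\le v/4<1$. Hence there is $\delta>0$ with $x_t,y_t\le1-\delta$ for all $t$. Choose $\rho$ with $1/u<\rho<v$, and then $\varepsilon>0$ so small that
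$$f(\rho\varepsilon)\ge\varepsilon,\qquad g(\varepsilon)\ge\rho\varepsilon,\qquad \max(\varepsilon,\rho\varepsilon)\le\min(\delta,x_0,y_0).$$
We have $f\ge f(\rho\varepsilon)$ on $[\rho\varepsilon,1-\rho\varepsilon]$ and $g\ge g(\varepsilon)$ on $[\varepsilon,1-\varepsilon]$. By induction, $x_t\ge\varepsilon$ and $y_t\ge\rho\varepsilon$ for all $t$. Therefore $I_x$ is a compact subset of $(0,1)$. Since $I_x\subset h^n(I_x)$ for all $n$, Step 2 gives $I_x=\{x^*\}$, and then $I_y=\{y^*\}$.
\end{proof}

\section{Concluding Remarks}

We determined the number of stable positive equilibria of Kopel's model for all $u,v>0$ and $a,b\in(0,1]$, including the points of the bifurcation surfaces (Theorem \ref{thm:main}). The adjustment coefficients matter only through their harmonic mean, and slowing down either firm never destabilizes a positive equilibrium (Proposition \ref{prop:crit}). For $(a,b)\neq(1,1)$, a positive equilibrium that loses its stability through faster adjustment always gives birth to a small attracting invariant curve (Proposition \ref{prop:NS}). Globally, all feasible trajectories converge if $uv<1/a+1/b-1$ (Theorem \ref{thm:conv}). We also found all $(u,v)$ for which one positive equilibrium is stable and attracts every interior trajectory for all $a$ and $b$ (Theorem \ref{thm:all}).

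The global picture is not complete. For given $(a,b)\ne(1,1)$, the best bound on $uv$ that guarantees the convergence of all feasible trajectories lies between $k-1$ and $k+1$ (Proposition \ref{prop:sharp}), but we have not determined it. The examples behind the upper bound are not restricted to $u,v\le4$, so a better bound may hold in that range. We also do not know whether, for each fixed $(a,b)$, a unique positive equilibrium attracts all interior trajectories whenever it is stable.

\end{document}
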